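\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\tcbset{colback=white}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathtt{M}^\star}
\newcommand{\RL}{\mathtt{RL}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Exactly Optimal Prediction with Expert Advice\\ and the R\'enyi--Ulam Game are PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filmus, Hanneke, Mehalel and Moran ['23] gave exactly optimal deterministic and randomized learners for prediction using expert advice, under the promise that some expert stays within its mistake budget. They also bounded the optimal loss by an explicit formula, up to a lower-order term. The state of their learners is a short vector which counts the experts with each remaining budget. The nearly optimal Binomial Weights learner runs in time polynomial in the bit length of this vector.

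We show that exact optimality cannot be achieved in such time unless $\mathrm{P}=\mathrm{PSPACE}$. Computing the optimal mistake bound of a state is PSPACE-hard for both deterministic and randomized learners, and so is computing the first prediction of \emph{any} optimal learner. This holds in a regime where the deterministic bound is one of two explicit consecutive integers. The same construction shows that the R\'enyi--Ulam liar game, played from a given position, is PSPACE-complete.

The input to these problems contains no graph, formula or hypothesis class. Our proof encodes a quantified formula in the divisibility properties of one row of Pascal's triangle.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Several basic games of online learning have been solved twice: approximately by a potential function, and exactly by a recursion over the game tree. Halving and the Standard Optimal Algorithm (SOA) form one such pair~\cite{Lit}. For prediction using $n$ experts, the best of which errs at most $k$ times, the solutions of the first kind include Weighted Majority~\cite{LW}, Binomial Weights~\cite{CFHW} and Binning~\cite{ALW}.

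Filmus, Hanneke, Mehalel and Moran~\cite{FHMM} supplied the solution of the second kind. They give each expert its own mistake budget, and express the optimal deterministic and randomized mistake bounds as the Littlestone dimension and the randomized Littlestone dimension of the resulting weighted class. Their learners $\mathsf{WeightedSOA}$ and $\mathsf{WeightedRandSOA}$ attain these values. They then prove that the randomized value is at most $D/2+O(\sqrt D)$, where $D=D(n,k)$ is the Binomial Weights bound.

The number $D$ is easy to compute but inexact, and the dimensions are exact but are defined by optimizing over trees. Since experts with the same budget are interchangeable, the whole position is described by $k+1$ integers. One may therefore hope for a better potential function which is both easy and exact.

\begin{tcolorbox}
\begin{center}
Can the optimal mistake bound, or an optimal prediction, be computed efficiently\\ from the number of experts with each budget?
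\end{center}
\end{tcolorbox}

We prove that both tasks are PSPACE-hard.

\paragraph{Organization.} Section~\ref{sec:main} states the results and Section~\ref{sec:overview} explains the ideas behind them. Sections~\ref{sec:background}--\ref{sec:explicit} give the proofs, and Section~\ref{sec:open} lists open questions.

\section{Main results}\label{sec:main}

A \emph{state} is a vector $\bx=(x_0,\dots,x_k)$ of non-negative integers, written in binary. It describes $n=\sum_i x_i\ge1$ experts, of which $x_i$ have \emph{budget} $i$. In each round every expert advises a bit, the learner predicts $\hat p\in[0,1]$, and the adversary reveals a label $y\in\{0,1\}$, at a cost of $|\hat p-y|$ to the learner. A deterministic learner must use $\hat p\in\{0,1\}$. The adversary must ensure that some expert makes no more mistakes than its budget.

We write $\M(\bx)$ and $\M_D(\bx)$ for the optimal worst-case total loss of randomized and deterministic learners. The $k$-realizable setting starts at the state $(0,\dots,0,n)$, from which every state with $n$ experts and budgets at most $k$ can be reached in $k$ rounds.

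\subsection{Optimal Mistake Bounds}

The \emph{volume} of a state and its Binomial Weights bound are
\[
V_q(\bx)=\sum_i x_i\binom{q}{\le i},\qquad D(\bx)=\max\{q: V_q(\bx)\ge 2^q\}.
\]
We always have $\M_D(\bx)\le D(\bx)$. Call $\bx$ \emph{$q$-tight}, or just \emph{tight}, if $q\ge k$ and $V_q(\bx)=2^q$. In this case $D(\bx)=q$, and Lemma~\ref{lem:tight} shows that $\M(\bx)$ is at most
\[
\beta(\bx)=\frac q2+2^{-q}\sum_i x_i\sum_{j\le i}(i-j)\binom qj .
\]
Both $D$ and $\beta$ are computable in polynomial time.

\begin{tcolorbox}
\begin{theorem}[Main Result (i): Hardness of the Mistake Bounds]\label{thm:value}
Fix $\epsilon>0$. Given a tight state $\bx$ with $k\le(\log n)^\epsilon$, each of the following is PSPACE-complete.
\begin{enumerate}
\item Deciding whether $\M_D(\bx)=D(\bx)$.
\item Deciding whether $\M(\bx)=\beta(\bx)$. If not, then $\M(\bx)\le\beta(\bx)-2^{-D(\bx)-1}$.
\end{enumerate}
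\end{theorem}
\end{tcolorbox}

The first item is sharp in the following sense. Cesa-Bianchi et al.~\cite{CFHW} showed that their bound is off by at most one when all budgets equal a fixed $k$ and $n$ is large. A routine argument extends this to our regime.

\begin{proposition}\label{prop:one}
If $D(\bx)$ exceeds an absolute constant and $k\le\sqrt{D(\bx)}$, then $\M_D(\bx)\in\{D(\bx)-1,D(\bx)\}$.
\end{proposition}

So in this regime an explicit formula has error at most one, and removing that error is PSPACE-hard.

\subsection{Optimal Learners}

A learner might play optimally without knowing the value of the game. It might also be optimal without agreeing with SOA, a distinction studied by Hasrati and Ben-David~\cite{HB}. Our next result covers all such learners. We encode the advice in a round by a \emph{split} $\ba=(a_0,\dots,a_k)$: among the experts of budget $i$, the first $a_i$ advise $1$ and the rest advise $0$.

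\begin{tcolorbox}
\begin{theorem}[Main Result (ii): Hardness of Every Optimal Learner]\label{thm:learner}
Choose an arbitrary optimal deterministic learner for each state $\bx$. Given $\bx$ and a first-round split $\ba$, computing the learner's prediction is PSPACE-hard. The same holds for optimal randomized learners, even if $\hat p$ is only required up to an error of $2^{-D(\bx)-2}$.
\end{theorem}
\end{tcolorbox}

The two learners of~\cite{FHMM} play optimally from every state that they reach. Hence, even when started with equal budgets, they cannot be run on splits in time polynomial in $k+\log n$ per round, unless $\mathrm P=\mathrm{PSPACE}$.

\subsection{The R\'enyi--Ulam Game}

In the liar game $(\bx,q)$, a questioner asks $q$ adaptive yes/no questions about an unknown element. There are $x_i$ candidates for which $i$ further lies are allowed. The questioner wins if at most one candidate remains at the end; see the survey~\cite{Pelc}. In the \emph{pathological} variant~\cite{EPY}, the questioner wins if at least one remains.

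\begin{tcolorbox}
\begin{theorem}[Main Result (iii): Hardness of Liar Games]\label{thm:liar}
Deciding the winner of the liar game $(\bx,q)$, with $q$ given in unary, is PSPACE-complete. So is deciding the winner of the pathological liar game.
\end{theorem}
\end{tcolorbox}

The closest earlier work is by Spencer~\cite{Spe}, who solved the liar game for a fixed number of lies and large $q$, building on Berlekamp's volume bound~\cite{Ber}. Two ideas in our proof come from his. Divisibility can prevent an even division of the volume in the first rounds, and a large supply of candidates with no lies left makes the later rounds easy. We show that when $k$ grows, the divisibility obstruction can express any polynomial-space computation. We know of no previous hardness result for these games.

\subsection{Variations}

The results above concern time polynomial in $k$ and $\log n$. They do not exclude time polynomial in $k$ and $n$. For general classes, however, a much simpler argument shows that randomized optimality is hard even for an uncompressed input. Let $\LD$ and $\RL$ denote the Littlestone dimension and its randomized version.

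\begin{theorem}\label{thm:explicit}
For a class $\cH$ given as a table, computing $\RL(\cH)$ is NP-hard even if $\LD(\cH)\le2$. Computing the first prediction of any optimal randomized learner in the realizable setting is NP-hard even if $\LD(\cH)\le3$.
\end{theorem}

By comparison, SOA runs in polynomial time on tables of bounded Littlestone dimension.

\paragraph{Additional Related Work.} For tables, the Littlestone dimension is computable in quasi-polynomial time, and there are conditional lower bounds of the same form~\cite{FL,MR}. For classes given by circuits it is PSPACE-complete~\cite{Sch}. Those reductions put the difficulty in the class. In Theorems~\ref{thm:value}--\ref{thm:liar} the class is always the class of $n$ unrestricted experts, and only the budgets vary. Abernethy, Langford and Warmuth~\cite{ALW} found an optimal learner for a relaxation in which experts may be divided fractionally. Our hardness comes from the integrality which that relaxation removes.

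\section{Technical Overview}\label{sec:overview}

\paragraph{Perfect states.} A tight state attains the bounds $D$ and $\beta$ precisely when the adversary can divide the volume exactly in half in every round. We call such a state \emph{perfect}. For example, $\bx=(1,3)$ is $4$-tight. In the first round, each expert of budget $1$ contributes $\pm3$ to the difference between the two resulting volumes, and the expert of budget $0$ contributes $\pm1$. The difference is non-zero modulo $3$, so this state is not perfect.

\paragraph{Each prime inspects one level of the tree.} Let $p$ be a prime for which $R=q\bmod p$ is small. After $R$ rounds, the volume of an expert modulo $p$ depends on its remaining budget $b$ only through $\lfloor b/p\rfloor$. For most initial budgets, $R$ mistakes cannot change this number. If the initial budget is a multiple of $p$, then the first mistake changes it.

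Each expert has a unique branch on which it never errs, which we call its \emph{trail}. Perfection thus imposes one congruence at each of the $2^R$ nodes of depth $R$. The congruence involves only the trails of experts whose budget is divisible by $p$. We find a single $q$ for which many primes inspect different depths, and we expose a group of experts to chosen primes by making its budget a multiple of their product.

\paragraph{From congruences to quantifiers.} We do not control the coefficients of these congruences, except that they are non-zero. This turns out to be enough. By adding a precisely counted group of slack experts, we can force a set of trails to be distinct at depth $R$, or two sets to be disjoint or nested. Such constraints can describe the tree of a winning strategy in a quantified coloring game.

\paragraph{Removing all other obstructions.} Finally we add many filler experts which the chosen primes cannot see. Their budgets are arranged so that they can repair an imbalance modulo every other prime. Later they supply experts of budget $0$, which repair any imbalance, and a greedy code finishes the game.

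\section{Background and Basic Definitions}\label{sec:background}

We write $\log$ for the binary logarithm.

\paragraph{Trees.} We identify a node of a full binary tree with the string of labels leading to it. Each internal node specifies the advice of every expert. An expert \emph{survives} at a node if its mistakes on the way there do not exceed its budget. A finite tree $T$ is \emph{shattered} if each leaf has a survivor. Let $E_T$ be the expected depth of the leaf reached by uniformly random labels.

\begin{theorem}[{\cite[Theorems 8.1, 8.2 and 9.3]{FHMM}}]\label{thm:fhmm}
The value $\M_D(\bx)$ is the largest depth of a shattered complete tree, and $\M(\bx)=\frac12\sup E_T$ over shattered trees $T$. For a single expert of budget $b$, both values equal $b$.
\end{theorem}

\paragraph{Volume.} Over the branches of a complete tree of depth $q$, the set of rounds in which a given expert errs takes each possible value once. So $V_q(\bx)$ is the number of survivors summed over all leaves, whatever the advice.

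A split $\ba$ has \emph{imbalance} $\delta_i=2a_i-x_i$. Every integer vector with $|\delta_i|\le x_i$ and $\delta_i\equiv x_i\pmod 2$ is the imbalance of a split. If $\bx^y$ is the state after the label $y$, then
\begin{equation}\label{eq:vol}
V_{q-1}(\bx^1)+V_{q-1}(\bx^0)=V_q(\bx),\qquad
V_{q-1}(\bx^1)-V_{q-1}(\bx^0)=\sum_i\delta_i\binom{q-1}{i}.
\end{equation}
In particular, if $V_q(\bx)$ is even then the last sum is even for every split.

\paragraph{Exact halving.} As in Cooper and Ellis~\cite{CE}, we compare the game with a linear process. Put $(A\bx)_i=(x_i+x_{i+1})/2$, where $x_{k+1}=0$. Then
\begin{equation}\label{eq:avg}
(A^t\bx)_i=2^{-t}\sum_{j\ge i} x_j\binom{t}{j-i},\qquad \|A^t\bx\|_1=2^{-t}V_t(\bx).
\end{equation}
The $i$th entry of $\bx^y-A\bx$ is $\pm(\delta_i-\delta_{i+1})/2$, and $A$ does not increase the $\ell_1$ norm. Hence a state $\bx'$ reached by $t$ splits, each with $\|\delta\|_1\le E$, satisfies
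\begin{equation}\label{eq:track}
\|\bx'-A^t\bx\|_1\le tE.
\end{equation}

\paragraph{Number theory.} We use three classical facts, in which $p$ is prime.
\begin{itemize}
\item \emph{Lucas's theorem:} if $0\le u,v<p^a$ then $\binom{Up^a+u}{Vp^a+v}\equiv\binom UV\binom uv\pmod p$.
\item \emph{Kummer's theorem:} for $\ell\le q$, the exponent of $p$ in $\binom q\ell$ is the number of $a\ge1$ with $\ell\bmod p^a>q\bmod p^a$.
\item For large $x$, the interval $(x,2x]$ contains at least $x/(2\ln x)$ primes.
\end{itemize}

\paragraph{Quantified coloring.} An instance is a graph on the vertices $1,\dots,N$, each marked existential or universal. The vertices are colored by $\Z_3$ in order, each by the player who owns it, and any color may be played. The instance is \emph{true} if the existential player can force the final coloring to be proper. Deciding truth is PSPACE-complete~\cite{BBCJK}.

\section{Perfect States and Optimal Mistake Bounds}

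\begin{definition}
A $q$-tight state is \emph{perfect} if some complete tree of depth $q$ has exactly one survivor at every leaf.
\end{definition}

For a tight state the average number of survivors at a leaf is one. So ``exactly one'' may be replaced by ``at least one'' or by ``at most one''.

\begin{lemma}\label{lem:tight}
Let $\bx$ be $q$-tight. If $\bx$ is perfect then $\M_D(\bx)=q$ and $\M(\bx)=\beta(\bx)$. Otherwise $\M_D(\bx)\le q-1$ and $\M(\bx)\le\beta(\bx)-2^{-q-1}$.
\end{lemma}

\begin{proof}
For $d\ge q$ we have $V_{d+1}(\bx)=2V_d(\bx)-\sum_ix_i\binom di<2V_d(\bx)$. Thus $D(\bx)=q$, and the deterministic claims follow from Theorem~\ref{thm:fhmm}.

For the randomized claims, note that $\beta(\bx)-q/2$ is the expected total remaining budget of the survivors after $q$ random labels. Extend a shattered tree $T$ arbitrarily to an infinite complete tree, and follow random labels. Let $N_t$ count the survivors after $t$ rounds, and let $\tau$ be the first time with $N_\tau=0$. A survivor at a leaf of $T$ waits two rounds in expectation for its next mistake, so $\mathbb E\tau\ge E_T+2$. A survivor with remaining budget $b$ at time $q$ survives at $2b+1$ later times in expectation. Therefore
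\[
E_T+2\le\sum_{t\ge0}\Pr[N_t\ge1]\le q+\Pr[N_q\ge1]+\sum_{t>q}\mathbb EN_t=2\beta(\bx)+1+\Pr[N_q\ge1].
\]
If $\bx$ is not perfect then $\Pr[N_q\ge1]\le1-2^{-q}$. This proves both upper bounds.

If $\bx$ is perfect, attach to each leaf of a witnessing tree a nearly optimal tree for its single survivor. By Theorem~\ref{thm:fhmm}, this brings $E_T/2$ arbitrarily close to $\beta(\bx)$.
\end{proof}

All three main results follow from one reduction, which we prove in Sections~\ref{sec:prefix}--\ref{sec:reduction}.

\begin{theorem}\label{thm:reduction}
Fix $\epsilon>0$. Given two instances $\varphi_0,\varphi_1$ of quantified coloring, exactly one of which is true, one can compute in polynomial time a number $q$ in unary, a state $\bx$ and a split $\ba$ with the following properties.
\begin{enumerate}
\item The state $\bx$ is $q$-tight, and $\bx^0,\bx^1$ are $(q-1)$-tight. All three satisfy $k\le(\log n)^\epsilon$.
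\item The state $\bx$ is not perfect.
\item If $\varphi_b$ is true then $\bx^b$ is perfect.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:value}, \ref{thm:learner} and~\ref{thm:liar}]
Since $V_q(\bx)\le n(q+1)^k$, the number $D(\bx)$ is polynomial in the input length. Perfection and the two liar games are therefore games with polynomially many moves, each of polynomial length, and so they lie in PSPACE.

PSPACE is closed under complement, so it is PSPACE-hard to find the true member $\varphi_b$ of a pair as in Theorem~\ref{thm:reduction}. The state $\bx^b$ is perfect. The state $\bx^{1-b}$ is not, because otherwise $\bx$ would be perfect. Thus deciding whether $\bx^1$ is perfect is PSPACE-hard. This gives Theorem~\ref{thm:liar}, and with Lemma~\ref{lem:tight} it gives Theorem~\ref{thm:value}.

Now present $\ba$ to an optimal learner for $\bx$. A deterministic learner which predicts $1-b$ can be forced to make $1+\M_D(\bx^b)=q>\M_D(\bx)$ mistakes. So it must predict $b$.

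An optimal randomized learner satisfies $|\hat p-b|+\M(\bx^b)\le\M(\bx)$, and hence
\[
|\hat p-b|\le\beta(\bx)-\beta(\bx^b)-2^{-q-1}.
\]
The description of $\beta$ by remaining budgets gives $2\beta(\bx)=1+\beta(\bx^0)+\beta(\bx^1)$. Put $p^\star=\beta(\bx)-\beta(\bx^0)$, which is computable in polynomial time. Then $\hat p\le p^\star-2^{-q-1}$ if $b=0$, and $\hat p\ge p^\star+2^{-q-1}$ if $b=1$. Knowing $\hat p$ up to $2^{-q-2}$ therefore reveals $b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Put $D=D(\bx)$, $s=\lceil3\log D\rceil$ and $t=D-1-s$. For $j\le k$ and large $D$ we have $\binom tj/\binom Dj\ge(1-\frac{s+1}{D-k})^k\ge\frac34$, so $V_t(\bx)\ge\frac34 2^D$. Play $t$ rounds with all $|\delta_i|\le1$. By \eqref{eq:avg} and \eqref{eq:track}, at least $\frac32 2^s-t(k+1)\ge2^s$ experts survive. For each word in $\{0,1\}^s$, let one survivor advise its bits in the next $s$ rounds. The resulting complete tree of depth $D-1$ is shattered.
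\end{proof}

\section{Prefix Systems}\label{sec:prefix}

\subsection{Definition and Hardness}

For a multiset $X$ of binary strings, let $X|_R$ be the multiset of their prefixes of length $R$, and let $n_X(y)$ count the members of $X$ which begin with $y$.

\begin{definition}
A \emph{prefix system} consists of variables $X$ with prescribed sizes $|X|$, and a list of constraints $C_1,\dots,C_m$. Given \emph{depths} $R_1<\dots<R_m$, an assignment gives each variable a multiset of $|X|$ strings of length at least $R_m$. Each $C_j$ has one of the following forms, where $X$ and $Y$ are different variables.
\begin{itemize}
\item \emph{Distinctness:} $X|_{R_j}$ has no repeated element.
\item \emph{Disjointness:} $X|_{R_j}$ and $Y|_{R_j}$ have no common element.
\item \emph{Inclusion:} $X|_{R_j}\subseteq Y|_{R_j}$ as multisets. Here we require $|X|\le|Y|$.
\end{itemize}
Every variable has a distinctness constraint which precedes its other constraints.
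\end{definition}

Distinctness and disjointness remain true when the depth increases, and inclusion remains true when it decreases.

\begin{lemma}\label{lem:prefix}
An instance $\varphi$ of quantified coloring on $N$ vertices can be converted in polynomial time to a prefix system with $m>N$ constraints, in which every variable has size at most $4^m$ and occurs in at most four constraints. For all depths with $R_1\ge2$ and $R_{j+1}\ge R_j+2$, the system is satisfiable if and only if $\varphi$ is true.
\end{lemma}

\begin{proof}
We describe a ternary tree. The variable $S_t$ stands for its level $t$, and $X_{t,u,c}$ for the nodes of that level at which vertex $u$ has color $c$. A superscript $b$ selects the nodes which are a $b$th child. For $b,c\in\Z_3$ and $t\le N$, the variables and their sizes are
\[
\begin{aligned}
|S_t|&=3^{t+1} &&(t\ge0), &\qquad |X_{t,u,c}|&=3^t &&(1\le u\le t),\\
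|S_t^b|&=3^t &&(t\ge1), & |X^b_{t,u,c}|&=3^{t-1} &&(1\le u<t).
\end{aligned}
\]
The constraints come in stages $t=0,\dots,N$. Stage $t$ consists of the following groups, in order, over all indices for which the variables exist.
\begin{enumerate}
\item Distinctness of $S_t$, $X_{t,u,c}$, $S^b_{t+1}$ and $X^b_{t+1,u,c}$.
\item Disjointness of $S_t^b,S_t^{b'}$ for $b\ne b'$, of $X_{t,u,c},X_{t,u,c'}$ for $c\ne c'$, and of $X_{t,u,c},X_{t,v,c}$ for edges $uv$.
\item The inclusions
\begin{gather*}
S_t^b\subseteq S_t,\qquad X_{t,u,c}\subseteq S_t,\qquad X^b_{t,u,c}\subseteq S_t^b,\qquad X^b_{t,u,c}\subseteq X_{t,u,c},\\
S^b_{t+1}\subseteq S_t,\qquad X^b_{t+1,u,c}\subseteq X_{t,u,c},
\end{gather*}
and also $X_{t,t,c}\subseteq S_t^c$ if $t$ is a universal vertex.
\end{enumerate}
To limit occurrences, use a fresh copy of a variable for each two-variable constraint. Replace its distinctness constraint by one for each copy. At the end of the list, link consecutive copies by inclusions. Every copy now occurs at most four times. Since the copies have equal sizes, the links force them to agree at all depths of the stages, so below we treat them as one variable.

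\emph{Suppose that the system is satisfiable.} Let $\rho_t$ be the depth of the last constraint in groups 1 and 2 of stage $t$. Every constraint of this stage holds at depth $\rho_t$. Put $L_t=S_t|_{\rho_t}$. By counting, for $t\ge1$ the three sets $S_t^b|_{\rho_t}$ partition $L_t$, and truncation maps each bijectively onto $L_{t-1}$. So each element of $L_{t-1}$ has exactly one $b$th child in $L_t$, for every $b$.

The three sets $X_{t,u,c}|_{\rho_t}$ also partition $L_t$. Thus every element of $L_t$ defines a coloring of the vertices $1,\dots,t$, and this coloring is proper by group 2. For $u<t$, the set $X^b_{t,u,c}|_{\rho_t}$ lies in $S_t^b|_{\rho_t}$ and truncates onto $X_{t-1,u,c}|_{\rho_{t-1}}$, so it consists of the $b$th children of the latter set. It also lies in $X_{t,u,c}|_{\rho_t}$. Hence children extend the coloring of their parent. If $t$ is universal, a $b$th child gives vertex $t$ the color $b$.

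The existential player wins by walking down from any element of $L_0$. At a universal vertex she moves to the child with the color just played. At an existential vertex she moves to any child and plays its color.

\emph{Suppose that $\varphi$ is true.} Given $(z_0,\dots,z_N)\in\Z_3^{N+1}$, run a fixed winning strategy against the universal moves $z_u-z_0$, and add $z_0$ to all colors. This gives a proper coloring $\chi$, in which $\chi_u$ depends only on $z_0,\dots,z_u$, and $\chi_u=z_u$ for universal $u$. Adding $1$ to every $z_i$ adds $1$ to every color, so each $\chi_u$ takes the three values equally often.

Let $S_t$ be the set of all tuples $(z_0,\dots,z_t)$. Let $S_t^b$ and $X_{t,u,c}$ be the subsets where $z_t=b$ and where $\chi_u=c$, and let $X^b_{t,u,c}$ be their intersection. These have the prescribed sizes. Encode $z_t$ in the bit positions $R_j-1,R_j$, where $C_j$ is the first constraint of stage $t$, and set all unused bits to zero. The depths of stage $t$ then reveal exactly $z_0,\dots,z_t$, and every constraint holds.
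\end{proof}

\subsection{Expressing a Constraint as a Cost}

For a prime $p$, let $\langle z\rangle\in\{0,\dots,p-1\}$ be the residue of $z$. The next lemma works for arbitrary non-zero coefficients.

\begin{lemma}\label{lem:cost}
Let $C$ be a constraint at depth $R$, whose variables have size at most $2^{R-2}$. Give each of its variables $X$ a non-zero $\gamma_X\in\Z_p$. In time polynomial in $p$ and $R$ one can find integers $\kappa\in[0,p)$ and $\sigma$ such that the function
\[
f(y)=\Bigl\langle\kappa+\sum_X\gamma_Xn_X(y)\Bigr\rangle,\qquad y\in\{0,1\}^R,
\]
satisfies $\sum_yf(y)\ge\sigma$ for every assignment, with equality if and only if $C$ holds. For two-variable constraints, this is asserted for assignments in which both variables have no repetitions at depth $R$. Moreover,
\begin{equation}\label{eq:sigma}
2^{R-1}\kappa\le\sigma\le p2^R,\qquad \sigma\equiv2^R\kappa+\sum_X\gamma_X|X|\pmod p.
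\end{equation}
\end{lemma}

\begin{proof}
For distinctness, take $\kappa=\langle-\gamma_X\rangle>0$ and $\sigma=\kappa(2^R-|X|)$. Then $f(y)=\kappa$ if $n_X(y)=0$, and $f(y)=0$ if $n_X(y)=1$. At least $2^R-|X|$ nodes have $n_X(y)=0$, with equality exactly when $C$ holds.

For two variables, put $F_{ab}=\langle\kappa+a\gamma_X+b\gamma_Y\rangle$ and $\theta(\kappa)=F_{11}-F_{10}-F_{01}+F_{00}$. Then
\[
\sum_yf(y)=2^RF_{00}+|X|(F_{10}-F_{00})+|Y|(F_{01}-F_{00})+\theta(\kappa)\cdot\bigl|X|_R\cap Y|_R\bigr|.
\]
We have $\theta(\kappa)=\psi(\kappa+\gamma_X)-\psi(\kappa)$, where $\psi(\kappa)=\langle\kappa+\gamma_Y\rangle-\langle\kappa\rangle$. The function $\psi$ is not constant, since $\psi(0)>0>\psi(-\gamma_Y)$. As $\gamma_X$ generates $\Z_p$, the function $\theta$ is not identically zero. It sums to zero over $\Z_p$, so it takes both signs.

For disjointness, choose $\kappa$ with $\theta(\kappa)>0$, and let $\sigma$ be the displayed value for an empty intersection. For inclusion, choose $\kappa$ with $\theta(\kappa)<0$, and let $\sigma$ be the value for an intersection of size $|X|$.

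In every case, $C$ alone can be satisfied without repetitions by strings beginning with $0$. Evaluating $\sigma=\sum_yf(y)$ on such an assignment proves \eqref{eq:sigma}.
\end{proof}

\section{Choosing a Row of Pascal's Triangle}

Fix an integer $\mu\ge\max(8,1/\epsilon)$. From now on $m$ is sufficiently large, and implicit constants may depend on $\mu$. Let $J$ be the power of two in $[m^{11},2m^{11})$, and set
\[
B=J^3,\qquad k=32B^8.
\]

\begin{lemma}\label{lem:row}
In time polynomial in $m$ one can find $q=2Jz$, with an integer $z\in(k^\mu,2k^\mu]$, and primes $p_1,\dots,p_m\in(B,2B]$, such that the residues $R_j=q\bmod p_j$ satisfy
\[
3m\le R_j\le J,\qquad R_{j+1}\ge R_j+2,\qquad p_j^2\nmid q-R_j.
\]
Furthermore, for each set $P$ of one to four of these primes, one can find a prime $r$ such that $\ell=r\prod_{p\in P}p$ lies in $(B^5,k]$ and:
\begin{enumerate}
\item[(a)] $p\nmid\binom q\ell$ for every $p\in P$;
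\item[(b)] $\ell\bmod p_j>J$ for every $p_j\notin P$;
\item[(c)] $r$ divides none of $q-1,\dots,q-2J$.
\end{enumerate}
\end{lemma}

\begin{proof}
All ranges have polynomial size and can be searched exhaustively, so it suffices to prove existence. Since $q=B^{O(1)}$, a positive integer up to $q$ has $O(1)$ prime factors larger than $B$.

\emph{Choosing $q$.} Call a prime $p\in(B,2B]$ \emph{good} if the base-$p$ digits $q_0,q_1,\dots$ of $q$ satisfy $1\le q_0\le J$ and $q_1,\dots,q_8\ge(1-1/m)p$. At least $J(p/2m)^8$ residues modulo $p^9$ have this form. For uniformly random $z$, the number $q$ takes each residue with probability at least $1/(2p^9)$, because $p\nmid2J$ and $p^9\le k^\mu$. The expected number of good primes is therefore at least
\[
\frac{B}{2\ln B}\cdot\frac{J}{4B(2m)^8}\ge m^2.
\]
Fix a $q$ with at least $m^2$ good primes. Each value of $q_0$ belongs to $O(1)$ of them, since they all divide $q-q_0$. So at least $5m$ different values occur, and we can select $m$ values which are at least $3m$ and have gaps at least $2$. These give $p_1,\dots,p_m$. As $q_1\neq0$, we have $p_j^2\nmid q-R_j$.

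\emph{Choosing $r$.} Put $G=\prod_{p\in P}p$ and $\Lambda=B^4$. We look for $r$ in $(\Lambda,2\Lambda]$, which ensures $B^5<\ell\le k$. Condition (b) excludes $O(mJ\Lambda/B)$ integers, and (c) excludes $O(J)$ primes. Both numbers are $O(\Lambda/m)$.

For each $p\in P$ and $2\le a\le9$, put $\alpha=G/p^a$, and also exclude those $r$ for which the fractional part of $r\alpha$ exceeds $1-1/m$. The reduced denominator of $\alpha$ is $p^{a-1}$. There are two cases.
\begin{itemize}
\item If $p^{a-1}\le\Lambda$, at most a $1/m$ fraction of each period is excluded. This gives at most $2\Lambda/m$ integers.
\item Otherwise $\alpha\le8B^3/\Lambda\le1/m$. An excluded $r$ has $r\alpha\in(h-1/m,h)$ for a positive integer $h\le4\Lambda\alpha$. Each $h$ accounts for at most $2/(m\alpha)$ integers, giving at most $8\Lambda/m$ in total.
\end{itemize}
Altogether we excluded $O(\Lambda/m)$ numbers. The interval contains $\Omega(\Lambda/\log m)$ primes, so one of them remains.

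For this $r$ and $p\in P$, we have $\ell\bmod p^a\le(1-1/m)p^a\le q\bmod p^a$ for $2\le a\le9$. The inequality $\ell\bmod p^a\le q\bmod p^a$ also holds for $a=1$, since $p\mid\ell$. For $a>9$ it follows from the case $a=9$, since $\ell<p^9$. Kummer's theorem gives (a).
\end{proof}

\section{Proof of the Reduction}\label{sec:reduction}

We now prove Theorem~\ref{thm:reduction}. Let $\Pi_0,\Pi_1$ be the prefix systems of $\varphi_0,\varphi_1$, on disjoint variables. Concatenate their constraints into one list $C_1,\dots,C_m$. Adding isolated vertices to the instances makes $m$ as large as needed. Apply Lemma~\ref{lem:row}, and give $C_j$ the depth $R_j$.

Set $W=(q+1)^k$ and $s=k^2$. Since $\log W=O(k\log k)$, we have
\begin{equation}\label{eq:sizes}
\binom{q}{\le k}\le W,\qquad 4mB2^J\le W,\qquad W^8\le2^s,\qquad s\le q/2.
\end{equation}

\subsection{The State}

\paragraph{Marked experts.} Introduce a \emph{slack symbol} $Z_j$ for each constraint. A \emph{type} is a variable or a slack symbol. For a variable $X$, let $P_X$ consist of the primes $p_j$ such that $X$ occurs in $C_j$, and let $P_{Z_j}=\{p_j\}$. Lemma~\ref{lem:row}, applied to $P_X$, gives each type a prime $r_X$ and a number $\ell_X$. Define
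\[
c_{X,j}=\binom{q}{\ell_X}\bmod p_j .
\]
By (a), (b) and Lucas's theorem, $c_{X,j}\ne0$ exactly when $p_j\in P_X$.

Apply Lemma~\ref{lem:cost} to $C_j$ and $p_j$, with $\gamma_X=-c_{X,j}/c_{Z_j,j}$. Its size assumption holds because $4^m\le2^{R_j-2}$. We obtain $\kappa_j,\sigma_j,f_j$, and we set $|Z_j|=\sigma_j$.

For each type $X$, the state contains $|X|$ \emph{marked} experts of budget $\ell_X$. There are at most $2m$ types, each of size at most $2B2^J$. So there are at most $W$ marked experts.

\paragraph{Fillers.} The remaining experts have budgets in
\[
I=\{J,J+1,\dots,J^2+J\}\cup\{\ell_X-1: X\text{ is a type}\}.
\]
Since $J^2+J<B$, and by (b),
\begin{equation}\label{eq:invisible}
i\bmod p_j\ge J\qquad\text{for all }i\in I\text{ and all }j.
\end{equation}

\begin{lemma}\label{lem:gcd}
The numbers $\binom q{\le i}$, for $i\in I$, have no common prime factor.
\end{lemma}

\begin{proof}
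Let $\pi$ be a prime. If $q\bmod\pi^a\le i<\pi^a$, then Lucas's theorem gives $\binom q{\le i}\equiv2^{q\bmod\pi^a}\pmod\pi$. This is non-zero for the following choices.
\begin{itemize}
\item If $\pi=2$, take $\pi^a=2J$ and $i=J$, recalling that $2J\mid q$.
\item If $2<\pi\le J+1$, take the least power $\pi^a>J$, and $i=\pi^a-1\in[J,J^2+J]$.
\item If $\pi>J+1$ and $q\bmod\pi\le J$, take $a=1$ and $i=J$.
\end{itemize}
In the remaining case $\pi$ does not divide $\binom q{J+1}=\binom q{\le J+1}-\binom q{\le J}$.
\end{proof}

Using the Euclidean algorithm, find integer multiplicities for the budgets in $I$ which bring the total volume $V_q$ to exactly $2^q$. For each $i\ne J$, shift its multiplicity into $[W^6,2W^6]$ by a multiple of $\binom q{\le J}$, and compensate in the multiplicity of $J$. This defines $\bx$.

At most $W^7$ experts have a budget other than $J$. Their volume is at most $W^8\le2^{q-1}$, so
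\begin{equation}\label{eq:xJ}
2^{q-1}/W\le x_J\le2^q\Big/\binom qJ .
\end{equation}
Thus $\bx$ is a $q$-tight state, with $x_i\ge W^6$ for all $i\in I$. Also $\log n\ge q/2\ge k^\mu$. No expert is eliminated in the first round, so this bound on $n$ holds for both successors too.

\paragraph{Trails.} The \emph{trail} of an expert in a tree is the branch along which it makes no mistakes. We identify each type $X$ with the multiset of trails of its marked experts, and put
\[
G_j(y)=\sum_{X}c_{X,j}\,n_X(y)\in\Z_{p_j}.
\]
Then $G_j(y)=G_j(y0)+G_j(y1)$. The choice of $\gamma_X$ and \eqref{eq:sigma} give
\begin{equation}\label{eq:G}
G_j(\text{root})=2^{R_j}c_{Z_j,j}\kappa_j,\qquad
G_j(y)=c_{Z_j,j}\bigl(\kappa_j+n_{Z_j}(y)-f_j(y)\bigr)\quad\text{for }|y|=R_j.
\end{equation}

\subsection{The State is Not Perfect}

\begin{lemma}\label{lem:sound}
If a tree witnesses that $\bx$ is perfect, then its trails satisfy all of $C_1,\dots,C_m$.
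\end{lemma}

\begin{proof}
Fix $j$, and write $p=p_j$, $R=R_j$ and $q-R=Up$. The state at every node $y$ of depth $R$ has volume $V_{Up}=2^{Up}$. All experts survive at $y$, since all budgets are at least $J\ge R$. By Lucas's theorem, an expert with remaining budget $b$ contributes
\[
\binom{Up}{\le b}\equiv\binom{U}{\le\lfloor b/p\rfloor}\pmod p .
\]
By \eqref{eq:invisible} and (b), the number $\lfloor b/p\rfloor$ does not depend on $y$ for fillers, or for types with $p\notin P_X$. For a type with $p\in P_X$, it equals $\ell_X/p$ if the expert has not erred, and $\ell_X/p-1$ otherwise. The two contributions differ by $\binom U{\ell_X/p}\equiv c_{X,j}$.

So the volume at $y$ is congruent to $G_j(y)$ plus a constant, and $G_j$ is constant at depth $R$. Since $p$ is odd, the first identity in \eqref{eq:G} shows that its value is $c_{Z_j,j}\kappa_j$. The second gives $n_{Z_j}(y)\equiv f_j(y)\pmod p$. As $0\le f_j(y)<p$, it follows that $n_{Z_j}(y)\ge f_j(y)$. Summing over $y$ gives $\sigma_j\ge\sum_yf_j(y)$.

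Lemma~\ref{lem:cost} now shows that all distinctness constraints hold. It therefore applies to the other constraints, and they hold as well.
\end{proof}

One of $\Pi_0,\Pi_1$ is unsatisfiable by Lemma~\ref{lem:prefix}. This proves item 2 of Theorem~\ref{thm:reduction}.

\subsection{The Opening}

Call a split at depth $t$ \emph{fair} if $\sum_i\delta_i\binom{q-t-1}{i}=0$ and $\|\delta\|_1\le W^3$. By \eqref{eq:vol} and \eqref{eq:track}, a state $\bx'$ reached by $t$ fair splits satisfies
\begin{equation}\label{eq:fair}
V_{q-t}(\bx')=2^{q-t},\qquad\|\bx'-A^t\bx\|_1\le W^4.
\end{equation}
The following lemma says that in the first $J$ rounds, only the primes $p_j$ can obstruct a fair split.

\begin{lemma}\label{lem:opening}
Let $y$ be a node of depth $t<J$, reached by fair splits. Prescribe the advice at $y$ of the marked experts which have not yet erred, in such a way that
\begin{equation}\label{eq:even}
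G_j(y0)=G_j(y1)\qquad\text{whenever }R_j>t.
\end{equation}
Then this advice can be completed to a fair split, in polynomial time.
\end{lemma}

\begin{proof}
Call the other experts \emph{free}. Their remaining budgets lie in $I_t=\{i-d:i\in I,\ 0\le d\le t\}$. By \eqref{eq:avg} and \eqref{eq:fair}, each budget in $I_t$ is held by at least $W^62^{-J}-W^4-W\ge W^3$ free experts.

Put $Q=q-t-1$, $w_i=\binom Qi$ and $g=\gcd\{w_i:i\in I_t\}$. The prescribed experts contribute
\[
\Delta=\sum_X\bigl(n_X(y1)-n_X(y0)\bigr)w_{\ell_X}
\]
to the difference of volumes. We first show that $g$ is odd and divides $\Delta$.

Since $Q\bmod2J\ge J$, Lucas's theorem shows that $w_J$ is odd, and so $g$ is odd. Moreover,
\[
g\mid w_J\mid Q(Q-1)\cdots(Q-J+1),
\]
and these factors are among $q-1,\dots,q-2J$. Let $\pi$ be a prime factor of $g$.
\begin{itemize}
\item Suppose that $\pi=p_j$. Its only multiple among $q-1,\dots,q-2J$ is $q-R_j$, which is not divisible by $p_j^2$. Hence $p_j^2\nmid g$, and $q-R_j\le Q$, that is, $R_j>t$. So $Q$ and $q$ have the same quotient by $p_j$, and both have remainder at most $J$. Each $\ell_X$ has remainder either $0$ or more than $J$. Lucas's theorem therefore gives $w_{\ell_X}\equiv c_{X,j}$ for every type. Thus $\Delta\equiv G_j(y1)-G_j(y0)\equiv0\pmod{p_j}$.
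\item Suppose that $\pi$ is none of the $p_j$. By (c) it is none of the $r_X$, so it divides no $\ell_X$. For $\ell=\ell_X$ we have $\ell w_\ell=(Q-\ell+1)w_{\ell-1}$ and $g\mid w_{\ell-1}$. Hence the full power of $\pi$ in $g$ divides every $w_{\ell_X}$, and so it divides $\Delta$.
\end{itemize}
This proves $g\mid\Delta$.

Let $e_i\in\{0,1\}$ be the parity of the number of free experts of budget $i$, and put $\Delta'=\Delta+\sum_{i\in I_t}e_iw_i$. This is the difference of volumes for a legal split, so it is even. It is also divisible by the odd number $g$. Hence there are integers $z_i$, for $i\in I_t$, with $2\sum_i z_iw_i=-\Delta'$.

Reduce each $z_i$ with $i\ne J$ into $[0,w_J)$, compensating in $z_J$. As $|\Delta'|\le W^2+W$ and $\sum_{i\le k}w_i\le W$, we get $|z_J|\le2W^2$. Give the free experts of budget $i$ the imbalance $e_i+2z_i$. This has the right parity, and there are enough free experts. The two volumes are now equal, and
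\[
\|\delta\|_1\le W+(k+1)+2kW+4W^2\le W^3.\qedhere
\]
\end{proof}

\paragraph{The first split.} For each $b\in\{0,1\}$, let the marked experts of all variables of $\Pi_b$ advise $b$. For each $C_j$ in $\Pi_b$, let $2^{R_j-1}\kappa_j$ experts of type $Z_j$ advise $1-b$, and let the rest advise $b$. This is possible by \eqref{eq:sigma}. Then $G_j(1-b)=2^{R_j-1}c_{Z_j,j}\kappa_j$, and by \eqref{eq:G}, $G_j(b)$ has the same value.

Lemma~\ref{lem:opening} completes this advice to a fair split $\ba$. The construction does not use which instance is true, and all numbers have polynomially many bits. This proves item 1 of Theorem~\ref{thm:reduction}.

\paragraph{The next $J-1$ splits.} Suppose that $\varphi_b$ is true. By Lemma~\ref{lem:prefix}, the system $\Pi_b$ is satisfiable with the depths $R_j-1$. Prepend $b$ to all strings of a solution, and use the results as the trails of the corresponding marked experts.

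For every $j$, and every $y$ of length $R_j$ beginning with $b$, send $f_j(y)$ trails of type $Z_j$ through $y$. This uses exactly the slack experts which advised $b$:
\begin{itemize}
\item If $C_j$ belongs to $\Pi_b$, then $f_j$ sums to $\sigma_j$ and equals $\kappa_j$ on the other half of the tree. So we use $\sigma_j-2^{R_j-1}\kappa_j$ experts.
\item If $C_j$ belongs to $\Pi_{1-b}$, then $f_j=\kappa_j$ on this half. So we use $2^{R_j-1}\kappa_j$ experts.
\end{itemize}
Extend these trails arbitrarily to length $J$. By \eqref{eq:G}, the function $G_j$ is constant on the nodes of depth $R_j$ which begin with $b$. By additivity, \eqref{eq:even} holds at every node which begins with $b$. Lemma~\ref{lem:opening} thus provides fair splits throughout this half of the tree, down to depth $J$.

\subsection{The Middle Game and the Endgame}

The next lemma proves item 3 of Theorem~\ref{thm:reduction}, and completes the reduction.

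\begin{lemma}
Every state reached from $\bx$ by $J$ fair splits is perfect.
\end{lemma}

\begin{proof}
We first continue with fair splits until $s$ rounds remain. Let $\bx'$ be reached by $t$ fair splits, where $J\le t<q-s$. By \eqref{eq:avg}, \eqref{eq:xJ} and \eqref{eq:fair},
\[
x'_0\ge x_J2^{-t}-W^4\ge2^s/W-W^4\ge W.
\]
Take $\delta_i=x'_i\bmod2$ for $i\ge1$, and $\delta_0=-\sum_{i\ge1}\delta_i\binom{q-t-1}i$. Then $|\delta_0|\le W\le x_0'$. Every legal split has an even difference of volumes, which shows that $\delta_0\equiv x'_0\pmod2$. So this split is legal and fair.

Now let $\bx'$ be a state reached at depth $t=q-s$. The experts whose initial budget was not $J$ contribute at most $W^82^{-t}\le1$ to each entry of $A^t\bx$. For $1\le i\le J$, those of initial budget $J$ contribute to entry $i$ the amount
\[
x_J\binom t{J-i}2^{-t}\le2^s\binom q{J-i}\Big/\binom qJ\le2^s(2J/q)^i\le2^sk^{-8i},
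\]
and they contribute nothing for $i>J$. Hence $x'_i\le2^sk^{-8i}+2W^4$ for all $i\ge1$. Since $(s+1)^2\le k^8/4\le q$,
\begin{equation}\label{eq:gv}
\sum_{i=1}^kx'_i\binom s{\le2i}\le\sum_{i=1}^kx'_i(s+1)^{2i}\le\frac{2^s}3+2kW^5<2^s .
\end{equation}

We finish with the greedy argument of Gilbert and Varshamov. Process the experts of positive remaining budget in non-increasing order of budget. Give each a word in $\{0,1\}^s$ whose distance from the word of every earlier expert is more than twice that earlier expert's budget. Such a word exists by \eqref{eq:gv}.

The Hamming balls around these words, with the budgets as radii, are disjoint. Since $V_s(\bx')=2^s$, exactly $x'_0$ words are left uncovered. Give one of them to each expert of budget $0$. In the last $s$ rounds, let each expert advise the bits of its word. Every sequence of labels leaves exactly one survivor.
\end{proof}

\section{Classes Given as Tables}\label{sec:explicit}

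For a class $\cH$, trees are labeled by instances, and a tree is shattered if each branch is consistent with some hypothesis. The optimal randomized mistake bound is $\RL(\cH)=\frac12\sup E_T$ over shattered trees~\cite{FHMM}. Our proof adapts the reduction of Hyafil and Rivest~\cite{HR} for optimal decision trees.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\cF$ be a non-empty family of triples. Computing the largest number $\nu$ of pairwise disjoint members is NP-hard~\cite{Karp}. By taking four disjoint copies, we may assume that $4\mid\nu$.

The domain consists of $\cF$ and all singletons. The class $\cH_\cF$ contains the zero function and, for each element $u$, the function $x\mapsto\mathbf 1[u\in x]$. At most three hypotheses label any instance by $1$, so $\LD(\cH_\cF)\le2$.

Consider the $i$th internal node on the all-zero branch of a shattered tree $T$. Its $1$-subtree $T_i$ has one, two or three leaves, and accordingly $v_i=E_{T_i}/2$ is $0$, $\frac12$ or $\frac34$. We have $E_T/2=\sum_i2^{-i}(1+v_i)$. The value $\frac34$ is available exactly when the instance is a triple disjoint from all earlier instances on the branch. So it can be achieved for all $i\le\nu$, but not for all $i\le\nu+1$. Therefore
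\[
2^{-\nu-3}\le\tfrac74-\RL(\cH_\cF)\le\tfrac74\cdot2^{-\nu}.
\]
These intervals are disjoint for different multiples $\nu$ of $4$. Hence $r=\RL(\cH_\cF)$ determines $\nu$.

For the second claim, let $\cF'$ consist of four disjoint triples on new elements, and let $r'=\RL(\cH_{\cF'})$, an absolute constant. Both $r$ and $r'$ exceed $\frac32$. Let $\cH$ be the union of the two classes, each extended by zeros to the other's domain. Add an instance $z$ which the first class labels $0$ and the second labels $1$. Then $\LD(\cH)\le3$.

Put $\rho=(1+r+r')/2>\frac74$. A shattered tree with root $z$ has $E_T/2\le\rho$. For any other root, induction on the depth gives $E_T/2\le\frac12(1+\frac34+\rho)\le\rho$. An optimal prediction $\hat p$ on the first instance $z$ thus satisfies $\hat p+r\le\rho$ and $1-\hat p+r'\le\rho$. These force $\hat p=(1+r'-r)/2$, which determines $r$.
\end{proof}

\section{Open Questions}\label{sec:open}

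\paragraph{Few experts.} Our states have exponentially many experts. Is there an exactly optimal learner which runs in time polynomial in $n$ and $k$?

\paragraph{Equal budgets.} Theorem~\ref{thm:value} does not apply to the initial state $(0,\dots,0,n)$. For that state and given $k,q$, the condition $\M_D\ge q$ is monotone in $n$, with a threshold of at most $2^q$ which can be supplied as advice. So the deterministic problem is not PSPACE-hard there unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Can it be solved in time polynomial in $k+\log n$?

\paragraph{Precision.} The gap in our randomized lower bound is exponentially small in $D(\bx)$. Can $\M(\bx)$ be approximated within $\eta$, for all states, in time polynomial in $k$, $\log n$ and $1/\eta$?

\end{document}
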